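# What a Slater point is worth: the exact efficiency of conic column generation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel and Lemaréchal proved the convergence of a bundle method that restores feasibility by interpolating towards a known Slater point. We determine how fast any method with this information can be. Let the convex constraint be $L$-Lipschitz and at most $-s$ at the Slater point, let a solution lie within distance $R$ of that point, and let $\rho=LR/s>1$. For a linear objective, a conic domain and a positively homogeneous constraint, the best dimension-free bound on the relative error of a feasible point after $N$ exact oracle calls is exactly $(\rho-1)/(\rho+\sqrt N)$. For deterministic methods, the lower bound already holds on covering programs with nonnegative columns and $O(\rho^3N)$ rows. It extends to randomized methods as the dimension grows. A level bundle method attains it, and is optimal for general convex problems up to replacing $\sqrt N$ by $\sqrt N-2$ when $N\ge9$. An example shows that moving the Slater point can stall the Kiwiel–Lemaréchal method for arbitrarily long.

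**Keywords** Convex programming · Oracle complexity · Bundle methods · Slater point · Column generation

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

Our subject is the convex program
$$f^*:=\min f(u),\qquad u\in C,\quad h(u)\le0. \tag{1.1}$$
The closed convex set $C\subset\mathbb R^m$ and the convex function $f:\mathbb R^m\to\mathbb R$ are given explicitly, while the convex function $h:\mathbb R^m\to\mathbb R$ is accessed through an oracle. We know a point $u^0\in C$ and positive numbers $s,L,R$ such that
$$h(u^0)\le-s,\qquad h\text{ is }L\text{-Lipschitz},\qquad |u^*-u^0|\le R\ \text{ for some solution }u^*. \tag{1.2}$$
Here $|\cdot|$ is the Euclidean norm. Put $\rho:=LR/s$. To exclude trivial cases, assume $\rho>1$ and $f(u^0)>f^*$.

Called at $u^k\in C$, the oracle returns an affine minorant $u\mapsto u\cdot a^k-\gamma^k$ of $h$. Its value at $u^k$ is $h^k$, and its error is $\eta^k:=h(u^k)-h^k\ge0$. The oracle is *exact* if all errors vanish. The problem is *conic* if $u^0=0$, $C$ is a cone, $f$ is linear and $\sigma:=h+s$ is positively homogeneous. Column generation with unit costs has this form.

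Kiwiel and Lemaréchal [5] designed a proximal bundle method for (1.1), with the conic case in view. Their results are asymptotic. They also ask [5, Sect. 3.2] whether it would pay to replace $u^0$ by better points found during the run. We determine the strongest quantitative statement that their method, or any other, could satisfy in the conic case.

A *method* receives $C,f,u^0,s,L,R$, makes at most $N\ge1$ oracle calls, and returns a point $\hat u$. It is *feasible* for a class of problems if $\hat u$ is feasible for every problem in the class and every exact oracle. Its *relative error* is
$$\frac{f(\hat u)-f^*}{f(u^0)-f^*}.$$
Let $E_N(\rho)$ be the smallest worst-case relative error of a deterministic feasible method, over all dimensions and all problems satisfying (1.2). Define $E_N^{\rm con}(\rho)$ likewise for conic problems. We prove that
$$E^{\rm con}_N(\rho)=\frac{\rho-1}{\rho+\sqrt N}\qquad(N\ge1), \tag{1.3}$$
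$$\frac{\rho-1}{\rho+\sqrt N}\le E_N(\rho)\le\frac{\rho-1}{\rho+\sqrt N-2}\qquad(N\ge9). \tag{1.4}$$
The upper bounds use only radial steps from the original point $u^0$. In the conic case, therefore, no rule for replacing $u^0$ improves on them in the worst case.

After a translation and a rescaling of $u$ and $h$, we may assume
$$u^0=0,\qquad s=L=1,\qquad R=\rho.$$
We work with the concave *gain* $g:=f(0)-f$, whose optimal value is $g^*>0$. Let $p$ maximize $g$ over $\{u\in C:|u|\le1\}$; we call it the *anchor*. Since $g(p)\ge g(u^*/\rho)>0$, we may scale $f$ so that $g(p)=1$.

**Lemma 1.1** *The anchor is feasible, and $g(u)\le\max\{1,|u|\}$ on $C$. Every answer of the oracle satisfies $|a^k|\le1$ and $\gamma^k\ge1$.*

*Proof* We have $h(p)\le h(0)+|p|\le0$. If $u\in C$ and $|u|>1$, concavity gives $1\ge g(u/|u|)\ge g(u)/|u|$. An affine minorant of a 1-Lipschitz function has slope of norm at most 1. Finally, $-\gamma^k\le h(0)\le-1$. □

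The relative error in (1.3) corresponds to the ratio $g^*/g(\hat u)=q_N$, where
$$q_N:=\frac{\rho+\sqrt N}{1+\sqrt N}\in\,]1,\rho[,\qquad\text{that is,}\qquad \sqrt N\,(q_N-1)=\rho-q_N. \tag{1.5}$$

Section 2 explains the main ideas and relates them to earlier work, and Sect. 3 describes the column-generation setting. The optimal method is stated in Sect. 4 and analyzed in Sect. 5. Section 6 proves the lower bounds. Section 7 treats primal solutions and noise, and Sect. 8 gives an example with a moving Slater point.

## 2 Main ideas

### 2.1 Where the formula comes from

Let $g(u)=u\cdot d$, and let $d,e^1,\dots,e^N$ be orthonormal. Consider the constraints $u\cdot a^k\le1$, where $a^k=\alpha d+\beta e^k$ and $\alpha^2+\beta^2=1$. If each $e^k$ is orthogonal to the first $k$ trial points, the method cannot exclude the further constraint $\alpha\,u\cdot d\le1$. Hence it cannot safely claim a gain above $1/\alpha$. Yet the point
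$$\rho\Big(\alpha d-\frac{\beta}{\sqrt N}\sum_ke^k\Big)$$
has norm $\rho$ and gain $\rho\alpha$, and it satisfies the $N$ constraints when $\alpha^2=q_N/\rho$. The ratio of the two gains is $q_N$.

Resisting oracles of this kind, and the order $N^{-1/2}$, go back to Nemirovski and Yudin [8]. Drori and Teboulle [3] obtained the exact minimax absolute error for unconstrained Lipschitz minimization. Homogeneous problems were studied in relative scale by Nesterov [9] and Richtárik [12]. The radial methods of Renegar [11] and Grimmer [4] reach relative error $\varepsilon$ in $O(\rho^2\varepsilon^{-2})$ iterations, with $\rho$ replaced by an analogous ratio of radii and with a line search in each iteration.

To our knowledge, the exact value was not known for problems with a Slater point. Note that (1.3) and (1.4) count every oracle call. Their numerator is also $\rho-1$ rather than $\rho$: what matters is the distance from the solution to the ball of radius $s/L$ around $u^0$.

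### 2.2 Anchoring the trial points

In the example above, part of each slope is spent on the known direction $d$. An optimal method must force this on every oracle. Ours mixes each trial point with the anchor $p$, and shifts the projection center in the direction $-p$. The cost of the shift is paid exactly by the initial distance from the origin to the level set.

Level sets come from [7], and projections of a fixed center onto nested sets appear in [2]. Rescaling by the level is the radial idea of [4,11]. The mixing resembles the dual smoothing of Wentges [13], and the shift plays the role of the prediction in optimistic online learning [10]. The step that restores feasibility is that of [5].

### 2.3 Keeping the columns nonnegative

In a covering program both the columns and the dual solution are nonnegative, so the $e^k$ cannot be chosen freely. We take each $e^k$ along a vertex of a box intersected with a subspace. Almost all coordinates of a vertex are at a bound, which makes the vertex long enough. This use of vertices is familiar from discrepancy theory [1].

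Lower bounds for Dantzig–Wolfe methods on packing and covering problems were proved by Klein and Young [6]. Theirs are expressed through the width and hold up to constant factors.

## 3 The column-generation setting

A *covering program* is a primal-dual pair
$$\min\ \sum_i\lambda_i,\qquad A\lambda\ge d,\quad\lambda\ge0, \tag{3.1}$$
$$\max\ u\cdot d,\qquad u\cdot A_i\le1\ \text{ for all }i,\quad u\ge0, \tag{3.2}$$
with finitely many columns $A_i\ge0$ and with $d\ge0$. Problem (3.2) is conic, with $C=\mathbb R^m_+$ and $\sigma(u)=\max_iu\cdot A_i$. In our normalization $|d|=1$ and $p=d$. The program is *admissible* if $|A_i|\le1$ for all $i$ and (3.2) has a solution of norm at most $\rho$.

The oracle returns a column $a^k$, so $\gamma^k=1$. It has *relative error at most* $\delta\in[0,1[$ if $u^k\cdot a^k\ge(1-\delta)\sigma(u^k)$ at every call. The *standard oracle* returns the first maximizing column.

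A few columns may not cover $d$, so we assess $\lambda\ge0$ by the penalized cost
$$P(\lambda):=\sum_i\lambda_i+\rho\,|(d-A\lambda)_+|.$$

**Lemma 3.1** *For any set $J$ of columns, the minimum of $P(\lambda)$ over the $\lambda\ge0$ supported on $J$ equals*
$$\max\{u\cdot d:\ u\ge0,\ |u|\le\rho,\ u\cdot A_i\le1\text{ for }i\in J\}.$$

*Proof* Dualize the constraints indexed by $J$, which are strict at $u=0$. Then use $\max\{u\cdot z:u\ge0,\ |u|\le\rho\}=\rho|z_+|$. □

In particular, $\min P=g^*$ for an admissible program.

## 4 The anchored level bundle method

The method has a general version, and a conic version for conic problems.

**Algorithm A** An integer $n\ge1$ is given. Put $r:=\sqrt n$ and $q:=q_n$.

Step 0 (*Start*). Set $\hat u^1:=p$ and $k:=1$.

Step 1 (*Level and weight*). Set $\ell^k:=q\,g(\hat u^k)$. Set $\theta^k:=1/r$ if $\ell^k<(2\rho+q)/3$, and $\theta^k:=1/(2r)$ otherwise. Set $\omega^k:=\theta^k\ell^k$.

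Step 2 (*Projection*). Let $w^k$ solve
$$\min\ |w+\omega^kp|^2,\qquad w\in C,\quad g(w)\ge\ell^k,\quad w\cdot a^j\le\gamma^j\ \ (j<k). \tag{4.1}$$
If (4.1) is infeasible, stop.

Step 3 (*Pricing*). Call the oracle at $u^k:=(w^k+\omega^kp)/(1+\omega^k)$.

Step 4 (*Candidate*). If $h^k\ge0$, or if the conic version is used, set $\check u^k:=u^k/(1+h^k)$; the iteration is *radial*. Otherwise set $\check u^k:=u^k$; the iteration is *interior*.

Step 5 (*Record*). Let $\hat u^{k+1}$ be whichever of $\hat u^k$ and $\check u^k$ has the larger gain. Replace $k$ by $k+1$ and return to Step 1. □

The output is the latest record. We add four comments.

(1) For a covering program, (4.1) is a quadratic program.

(2) In the conic version we assume $1+h^k>0$. This holds for exact oracles and for those of relative error $\delta<1$, because $g(u^k)>0$ and $g^*<\infty$ force $\sigma(u^k)>0$.

(3) At an interior iteration, $h(\check u^k)\le\eta^k$. At a radial one, $h(\check u^k)\le\eta^k/(1+h^k)$. This follows from convexity and $h(0)\le-1$ when $h^k\ge0$, and from homogeneity in the conic version. Thus the method is feasible. With a noisy oracle, the infeasibility of the output depends on the error at one call only, as in [5].

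(4) Unlike the method of [5], Algorithm A needs the constants in (1.2) and the number of calls in advance.

## 5 Efficiency

In this section the oracle may be noisy. Suppose that $K$ iterations have been completed, and let $\bar u$ attain the cutting-plane bound
$$\bar g:=\max\{g(u):\ u\in C,\ |u|\le\rho,\ u\cdot a^j\le\gamma^j\text{ for }j\le K\}\ \ge\ g^*.$$
We call the gap *open* if $\bar g>\ell^{K+1}=q\,g(\hat u^{K+1})$. We bound the number of iterations of each kind under this assumption. For $k\le K+1$, put
$$Y^k:=\{w/\ell^k:\ w\text{ is feasible in (4.1) at iteration }k\}.$$

**Lemma 5.1** *If the gap is open, then*
$$q=\ell^1\le\dots\le\ell^{K+1}<\bar g\le\rho,\qquad Y^1\supset\dots\supset Y^{K+1}\ni\bar u/\bar g,$$
*and $|y|\ge1$ for all $y\in Y^1$.*

*Proof* The levels are nondecreasing by Step 5. Multiplying a point by $\tau\in[0,1]$ preserves membership in $C$ and all the cuts, and $g(\tau w)\ge\tau g(w)$. This gives the inclusions. Since $q>1$, Lemma 1.1 gives both $\bar g\le\rho$ and the bound on $Y^1$. □

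By concavity, the trial points satisfy
$$g(u^k)\ge\frac{\ell^k+\omega^k}{1+\omega^k}=\frac{(1+\theta^k)\ell^k}{1+\omega^k}. \tag{5.1}$$

### 5.1 Radial iterations

**Proposition 5.2** *If the gap is open, at most $n-1$ of the $K$ iterations are radial.*

*Proof* Let iteration $k$ be radial, write $\theta,\omega$ for $\theta^k,\omega^k$, and take any $y\in Y^{k+1}$. The point $y^k:=w^k/\ell^k$ is the projection of $-\theta p$ onto $Y^k$. Hence $(y-y^k)\cdot(y^k+\theta p)\ge0$, and
$$|y|^2-|y^k|^2\ \ge\ |y-y^k|^2-2\theta\,p\cdot(y-y^k)\ \ge\ |y^k+\theta p-y|^2-\theta^2. \tag{5.2}$$

We have $y^k+\theta p=(1+\omega)u^k/\ell^k$ and $y\cdot a^k\le\gamma^k/\ell^{k+1}$. Since $|a^k|\le1$,
$$|y^k+\theta p-y|\ \ge\ \frac{(1+\omega)(h^k+\gamma^k)}{\ell^k}-\frac{\gamma^k}{\ell^{k+1}}\ \ge\ \frac{(1+\omega)(1+h^k)}{\ell^k}-\frac1{\ell^{k+1}}.$$
The second inequality holds because $\gamma^k\ge1$ and its coefficient is positive. Moreover, $\ell^{k+1}\ge q\,g(\check u^k)\ge q\,g(u^k)/(1+h^k)$. By (5.1), it follows that
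$$|y^k+\theta p-y|\ \ge\ \frac{q(1+\theta)-1}{\ell^{k+1}}\ >\ \frac{q(1+\theta)-1}{\bar g}. \tag{5.3}$$

We claim that
$$|y|^2-|y^k|^2>\frac1n\Big(\frac{\rho^2}{\bar g^2}-1\Big). \tag{5.4}$$
If $\theta=1/r$, then $q(1+\theta)-1=\rho/r$ by (1.5), and (5.4) follows from (5.2) and (5.3). If $\theta=1/(2r)$, then $q(1+\theta)-1=(\rho-q/2)/r$. It then suffices to have
$$(\rho-q/2)^2-\bar g^2/4\ge\rho^2-\bar g^2,\qquad\text{that is,}\qquad 3\bar g^2\ge4\rho q-q^2.$$
In this case $\bar g>\ell^k\ge(2\rho+q)/3$, and
$$\tfrac13(2\rho+q)^2-(4\rho q-q^2)=\tfrac43(\rho-q)^2\ge0.$$
This proves (5.4).

Suppose that $k_1<\dots<k_n$ are radial iterations. Apply (5.4) at $k_i$ with $y=y^{k_{i+1}}$ for $i<n$, and at $k_n$ with $y=\bar u/\bar g$. Summing and using $|y^{k_1}|\ge1$ gives $|\bar u|^2/\bar g^2>\rho^2/\bar g^2$. This contradicts $|\bar u|\le\rho$. □

### 5.2 Interior iterations

**Proposition 5.3** *If the gap is open, fewer than $3(1+r)$ of the $K$ iterations are interior.*

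*Proof* At an interior iteration, $\ell^{k+1}\ge q\,g(u^k)$. By (5.1),
$$\ell^{k+1}-\ell^k\ \ge\ \frac{\omega^k}{1+\omega^k}\Big(q+\frac{q-1}{\theta^k}-\ell^k\Big).$$
If $\theta^k=1/r$, the first factor is at least $1/(1+r)$, and the second equals $\rho-\ell^k>(\rho-q)/3$. If $\theta^k=1/(2r)$, the first factor is at least $1/(1+2r)$, and the second equals $2\rho-q-\ell^k>\rho-q$. In both cases the level rises by at least $(\rho-q)/(3+3r)$. By Lemma 5.1, its total rise is less than $\rho-q$. □

### 5.3 Synthesis

**Theorem 5.4** *Run Algorithm A until it stops or has completed $N$ iterations, in one of two ways:*

(1) *the conic version, on a conic problem, with $n=N$;*

(2) *the general version, with $N\ge9$ and $n=\lceil(\sqrt N-2)^2\rceil$.*

*Then the output satisfies $g^*\le\bar g\le q_n\,g(\hat u)$, so its relative error is at most $(\rho-1)/(\rho+\sqrt n)$. It is feasible if the oracle is exact.*

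*Proof* Feasibility is comment (3) of Sect. 4. Suppose that the gap is open. Then $Y^{K+1}\ne\emptyset$, so the algorithm has not stopped and $K=N$.

In case (1) all iterations are radial, which contradicts Proposition 5.2. In case (2), put $r_0:=\sqrt N-2\ge1$. Then $n-1<r_0^2$ and $r\le r_0+\frac12$. The two propositions give
$$N<r_0^2+3r_0+\tfrac92\le(r_0+2)^2=N,$$
again a contradiction. □

## 6 Lower bounds

Put $q:=q_N$ and
$$\alpha:=\sqrt{q/\rho},\qquad\beta:=\sqrt{1-\alpha^2},\qquad c:=\alpha/\beta,\qquad M:=c\sqrt N.$$
From (1.5) and these definitions,
$$cM=\frac q{q-1}>1,\qquad M^2+N=\frac{M^2}{\alpha^2}. \tag{6.1}$$
We use the averaged inner product $\langle x,y\rangle:=x\cdot y/m$ and its norm $\|\cdot\|$. The vector of ones is $\mathbf 1$, and the demand is $d:=\mathbf 1/\sqrt m$.

### 6.1 Long vectors in a box

**Lemma 6.1** *Let $b>0$ and $W\in[0,B]^m$, and let $V$ be a subspace containing $\mathbf 1$ and $W$. There is a vector $X\perp V$ with $-b\mathbf 1\le X\le W$ and*
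$$\|X\|^2\ge b\,\langle\mathbf 1,W\rangle-\frac{(B+b)^2\dim V}{4m}.$$

*Proof* The polytope $\{X\perp V:-b\mathbf 1\le X\le W\}$ contains $0$, so it has a vertex $X$. At most $\dim V$ coordinates of $X$ lie strictly between their bounds. Otherwise some nonzero vector orthogonal to $V$ would be supported on them, and $X$ could be moved both ways along it.

Thus the products $(X_i+b)(W_i-X_i)$ vanish with at most $\dim V$ exceptions, and each is at most $(B+b)^2/4$. By orthogonality, their average is $b\langle\mathbf 1,W\rangle-\|X\|^2$. □

### 6.2 Deterministic methods

Given columns $a^1,\dots,a^N$, let $\mathrm{LP}(\tau)$ be the covering program with the columns $a^1,\dots,a^N,\tau d$, in this order.

**Proposition 6.2** *Let $m\ge160\rho^3N$. For every deterministic method making at most $N$ calls, there are nonnegative unit vectors $a^1,\dots,a^N$ with the following properties.*

(1) *Some $\tilde u\ge0$ has $|\tilde u|=\rho$, $\tilde u\cdot d=q/\alpha$ and $\tilde u\cdot a^k=1$ for all $k$.*

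(2) *For $\alpha/q\le\tau\le1$, $\mathrm{LP}(\tau)$ is admissible and has value $1/\tau$.*

(3) *With the standard oracle, the method has the same run on all $\mathrm{LP}(\tau)$ with $\alpha/q\le\tau\le\alpha$. The answer at $u^k$ is one of $a^1,\dots,a^k$, and its scalar product with $u^k$ is at least $\alpha\,u^k\cdot d$.*

*Proof* We may assume that exactly $N$ calls are made. We construct $X^1,\dots,X^N$ so that $\mathbf 1,X^1,\dots,X^N$ are orthonormal for $\langle\cdot,\cdot\rangle$ and
$$X^k\perp u^1,\dots,u^k,\qquad X^k\ge-c\mathbf 1,\qquad Z^k:=M\mathbf 1-\sum_{j\le k}X^j\ge0. \tag{6.2}$$
The column $a^k:=(\alpha\mathbf 1+\beta X^k)/\sqrt m$ is then a nonnegative unit vector. Call $k$ is answered by the first maximizer among $a^1,\dots,a^k$, which determines $u^{k+1}$.

Suppose that $X^1,\dots,X^{k-1}$ and $u^1,\dots,u^k$ are known. Let $V$ be the span of these vectors and $\mathbf 1$. It has dimension at most $2N$ and contains $Z:=Z^{k-1}$. It suffices to find
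$$X\perp V\quad\text{with}\quad-c\mathbf 1\le X\le Z\quad\text{and}\quad\|X\|\ge1,$$
because $X^k:=X/\|X\|$ then satisfies (6.2). Note that $\langle\mathbf 1,Z\rangle=M$, and that $\|Z\|^2\le M^2/\alpha^2$ by (6.1).

*Case $\sqrt N\le4\rho$.* Apply Lemma 6.1 with $b=c$, $W=Z$ and $B=M+(N-1)c$. Since $B+c\le2Nc$,
$$\|X\|^2\ge cM-\frac{2N^3c^2}m=\frac q{q-1}\Big(1-\frac{2N^{5/2}}m\Big).$$
This is at least 1 if $m\ge2qN^{5/2}$. That condition holds because $q\sqrt N\le\rho+\sqrt N\le5\rho$ and $N\le16\rho^2$.

*Case $\sqrt N>4\rho$.* Put $B:=2/\alpha^3$, $T:=M/\alpha^2$ and $W_i:=\min\{Z_i,B\}$. Since $\alpha M\ge\alpha^2\sqrt N\ge\sqrt N/\rho>4$, we have $T\ge2B$. Hence $\min\{z,B\}\ge B(2z/T-z^2/T^2)$ for all $z\ge0$. Averaging over the entries of $Z$ gives $\langle\mathbf 1,W\rangle\ge B\alpha^2$.

Apply Lemma 6.1 with $b=\alpha\le c$ to $V+\mathbb RW$, whose dimension is at most $3N$. As $(B+\alpha)^2\le9/\alpha^6\le9\rho^3$,
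$$\|X\|^2\ge2-\frac{27\rho^3N}{4m}\ge1.$$
The construction is complete.

For (1), set
$$\tilde u:=\frac{\beta\rho}{\sqrt{Nm}}\,Z^N. \tag{6.3}$$
Orthonormality and (6.1) give $|\tilde u|=\rho$ and $\tilde u\cdot d=\alpha\rho=q/\alpha$. By (1.5),
$$\tilde u\cdot a^k=\alpha^2\rho-\frac{\beta^2\rho}{\sqrt N}=q-\frac{\rho-q}{\sqrt N}=1.$$

For (2), the last column bounds the value by $1/\tau$. The point $\tilde u/(\tau\alpha\rho)$ attains this bound, and it is feasible and has norm at most $\rho$ because $\tau\alpha\rho\ge1$.

For (3), (6.2) gives $u^k\cdot a^j=\alpha\,u^k\cdot d\ge\tau\,u^k\cdot d$ for all $j\ge k$. So no column after $a^k$ is better than $a^k$ at $u^k$, and the constructed answers are those of the standard oracle. □

**Theorem 6.3** *Let $m\ge160\rho^3N$. Every deterministic method that makes at most $N$ calls and is feasible for admissible covering programs has relative error at least $(\rho-1)/(\rho+\sqrt N)$ on one of them with $m$ rows and $N+1$ columns. Consequently (1.3) and (1.4) hold.*

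*Proof* The output $\hat u$ is the same on $\mathrm{LP}(\alpha)$ and on $\mathrm{LP}(\alpha/q)$. Feasibility in the first gives $\hat u\cdot d\le1/\alpha$, while the second has value $q/\alpha$. The relative error on the second is thus at least $1-1/q=(\rho-1)/(\rho+\sqrt N)$. Theorem 5.4 supplies the upper bounds. □

### 6.3 Randomized methods

We now replace the vertices by independent martingales, one for each row. The coupling with a truncated oracle is a standard device; see, for example, [14].

**Theorem 6.4** *Let a randomized method make at most $N$ calls and be feasible with probability one for admissible covering programs. Let $1\le q'<q_N$ and $0<\pi<1$. For all large $m$, there is an admissible covering program with $m$ rows on which, with the standard oracle, $g(\hat u)\le g^*/q'$ with probability at least $\pi$.*

*Proof* Choose $\rho_1\in\,]1,\rho[$ so that $q_1:=(\rho_1+\sqrt N)/(1+\sqrt N)>q'$. Define $\alpha,\beta,c,M$ from $\rho_1$ and $q_1$. By rescaling $u$, we may describe admissibility by $L=\sqrt{\rho/\rho_1}>1$ and $R=L\rho_1$.

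Start from $Z^0=M\mathbf 1$ and treat the rows independently. Given the past, let $X^k_i$ have mean zero and take the two values $-c/\sqrt{cM}$ and $Z_i^{k-1}/\sqrt{cM}$. Put $Z^k:=Z^{k-1}-X^k$. Since $cM>1$, we have $X^k\ge-c\mathbf 1$ and $Z^k\ge0$.

The conditional variance of $X_i^k$ is $Z_i^{k-1}/M$, whose mean is 1. So $X_i^1,\dots,X_i^N$ are centered, uncorrelated and of unit variance. They are bounded by a constant $B_0$ independent of $m$.

Fix $\zeta>0$ with $1+N\zeta<L$ and $1+N\zeta\rho_1<q_1/q'$, and set
$$a^k:=\big((\alpha+(N+1-k)\zeta)\mathbf 1+\beta X^k\big)/\sqrt m.$$
Before these columns, place a fixed finite family of nonnegative *auxiliary* columns of norm $1/R$, whose largest scalar product with any $u\ge0$ is at least $|u|/(2R)$. After them, place $\tau d$, with $\tau=\alpha$ or $\tau=\alpha/q'$.

Define $\tilde u$ by (6.3) with $\rho_1$. By the law of large numbers, as $m\to\infty$:

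- $|a^k|$ tends in probability to a limit below $L$;
- $|\tilde u|\to\rho_1$ and $\tilde u\cdot d\to q_1/\alpha$;
- $\tilde u\cdot a^k$ tends to a limit below $q_1/q'$.

Scale $\tilde u$ to have gain $1/\tau$. This shows that, with probability tending to one, both programs are admissible and have value $1/\tau$.

Consider the run in which call $k$ is answered from the auxiliary columns and $a^1,\dots,a^k$ only. Its trial point $u^k$ depends only on the method's random seed and on $X^1,\dots,X^{k-1}$. Given these, the entries of $X^j$ are independent and centered for $j\ge k$. Choose $\xi>0$ with $(1+2L/\zeta)\xi\le1/(2R)$. By Chebyshev's inequality, with probability at least $1-N^2B_0^2/(m\xi^2)$,
$$|u^k\cdot X^j|/\sqrt m\le\xi|u^k|\qquad\text{for all }j\ge k.$$

Assume these inequalities. If $\zeta\,u^k\cdot d\ge2\xi|u^k|$, no column after $a^k$ is better than $a^k$ at $u^k$. Otherwise each such column has scalar product at most $(1+2L/\zeta)\xi|u^k|$ with $u^k$, so it is no better than some auxiliary column. Hence the truncated run is the true run on both programs.

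As in Theorem 6.3, we obtain $\hat u\cdot d\le1/\alpha$ on the program of value $q'/\alpha$. This event, together with admissibility, has probability tending to one. Averaging over the $X^k$ yields one fixed program with the stated property. □

## 7 Efficiency in the primal

The same constant governs primal recovery, and the cost of moderate noise can also be found exactly.

**Theorem 7.1** *Let $0\le\delta\le1-\sqrt{q_N/\rho}$. Consider admissible covering programs with $m\ge160\rho^3N$ rows, oracles of relative error at most $\delta$, and deterministic methods making at most $N$ calls. Then $q_N/(1-\delta)$ is the smallest bound that can be guaranteed on each of the following ratios:*

(1) *$g^*/g(\hat u)$, where $\hat u$ must be feasible in (3.2) for every such oracle;*

(2) *$P(\lambda)/g^*$, where $\lambda\ge0$ must be supported on the generated columns.*

*Proof* Let $\hat u$ be the output of the conic version of Algorithm A with $n=N$. Then $(1-\delta)\hat u$ is feasible, so $g(\hat u)\le g^*/(1-\delta)$. Theorem 5.4 gives $g^*\le\bar g\le q_Ng(\hat u)$. Thus $(1-\delta)\hat u$ achieves the bound in (1). By Lemma 3.1, some $\lambda$ supported on the generated columns has $P(\lambda)=\bar g$, which achieves the bound in (2).

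Conversely, take the columns of Proposition 6.2 and $\tau:=\alpha/(1-\delta)\le1$. By part (3) of that proposition, the answers of the common run have relative error at most $\delta$ for $\mathrm{LP}(\tau)$. So the output in (1) has gain at most $(1-\delta)/\alpha$, whereas $\mathrm{LP}(\alpha/q)$ has value $q/\alpha$. In (2), Lemma 3.1 and the point $\tilde u$ give $P(\lambda)\ge q/\alpha$, whereas $\mathrm{LP}(\tau)$ has value $(1-\delta)/\alpha$. □

Algorithm A achieves the primal bound without knowing $\delta$. As $N\to\infty$, the excess cost in that bound tends to $g^*\delta/(1-\delta)$. This is the error term of [5, Theorem 6.2], with multiplier $g^*$ and inaccuracy $\delta/(1-\delta)$.

## 8 An illustration: moving the Slater point

We finally return to the method of [5]. With an exact oracle, a full bundle and a constant stepsize $t$, it minimizes $f(u)+|u-\hat u|^2/(2t)$ over $C$ and the cuts, obtaining $u^+$. It then forms $\check u=u^0+\check\beta(u^+-u^0)$, where
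$$\check\beta=1\ \text{ if }h(u^+)\le0,\qquad\check\beta=\frac{-h(u^0)}{h(u^+)-h(u^0)}\ \text{ otherwise}.$$
For a fixed $\kappa\in\,]0,1[$, the center $\hat u$ moves to $\check u$ if
$$f(\hat u)-f(\check u)\ge\kappa\,\big(f(\hat u)-f(u^+)\big).$$
Otherwise the step is null. The *greedy variant* also replaces $u^0$ by $u^+$ whenever $h(u^+)<0$.

**Proposition 8.1** *For every $n\ge2$, there are a conic linear program with $\rho=\sqrt{15}$ and a stepsize $t\in[3/4,1]$ on which the greedy variant, started at the origin, makes one descent step and then $n-1$ null steps at relative error above $1/2$. The original method makes its second descent step after at most $\lceil2/(1-\kappa)\rceil$ null steps.*

*Proof* Maximize $x$ over $(x,y,z_1,\dots,z_n)\ge0$, subject to $x-y-z_j\le1$ for all $j$ and $x/2\le1$. The oracle returns the first maximizing constraint. The point $(2,1,0,\dots,0)$ is optimal, so we may take $L=\sqrt3$, $R=\sqrt5$ and $s=1$. Let $t:=1-\kappa/(4n)$.

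The first trial point is $(t,0,\dots,0)$, where $h=t-1<0$. It becomes the center, and the bundle contains only the first constraint. While this center is kept and the bundle holds the first $j$ constraints, the trial point is
$$x=2t-\mu,\qquad y=\mu,\qquad z_1=\dots=z_j=\frac\mu j,\qquad\text{where }\mu:=\frac{j(2t-1)}{2j+1},$$
with the other coordinates zero. For $j<n$, the oracle returns constraint $j+1$, and $h(u^+)=(2t-1)/(2j+1)$.

In the greedy variant $u^0=\hat u$, so the descent test reads $\check\beta\ge\kappa$. But $\check\beta<(1-t)/h(u^+)\le4n(1-t)=\kappa$. Hence the steps $j=1,\dots,n-1$ are null, and the gain stays at $t<1=g^*/2$.

With $u^0=0$, the predicted decrease is $t-\mu\ge1/2$, and interpolation loses at most $2h(u^+)<1/j$. The test therefore succeeds once $j\ge2/(1-\kappa)$, or at $j=n$, where $u^+$ is feasible. □

Two questions remain open. We have not determined $E_N(\rho)$ within the interval (1.4). Also, our lower bounds use real nonnegative columns and more rows than oracle calls. They do not exclude better constants for 0–1 columns or cutting patterns.
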